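# When Optimal Dividends Jump: A Sharp Risk-Aversion Threshold Under Drawdown and Ratcheting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a company that invests in a Black–Scholes market and pays dividends until bankruptcy, at a rate that may not fall below a fraction $\alpha\in(0,1]$ of its historical peak. For power utility, Angoshtari, Bayraktar and Young (2019) show that, after time $0$, the peak is raised only continuously, by singular control. We determine how far this conclusion extends among $C^2$ utility functions with $u(0)=0$ and $u'>0>u''$ that satisfy Merton's growth condition. Bounds $\underline p\le R\le\overline p$ on relative risk aversion force the optimal dividend rate to be continuous until bankruptcy, in every market, if and only if $\underline p\ge\Psi_\alpha(\overline p)$, for an explicit function $\Psi_\alpha$. In particular, $\overline p/\underline p\le1+1/\sqrt\alpha$ suffices, and no larger constant does. Below the threshold, we construct examples in which the unique optimal dividend rate jumps at a positive time, although the surplus is continuous and there are no adjustment costs. In every market, and for suitable initial states, such jumps occur for utilities arbitrarily close to a power utility and for exponential utility.

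## 1 Introduction

Companies are reluctant to cut dividends, and they raise them in discrete steps; see Lintner (1956). Angoshtari, Bayraktar and Young (2019), henceforth ABY, model the first fact by a drawdown constraint: until bankruptcy, the dividend rate must stay above a fraction $\alpha$ of its historical peak. For power utility, they find that the optimal peak is eventually proportional to the running maximum of the surplus. Thus, their dividend rate has no jumps between time $0$ and bankruptcy.

Our goal is to find how much relative risk aversion $R$ may vary before this structure fails. For $0<d<1$, let $\xi(d)>0$ solve
$$\xi-\ln(1+\xi)=\alpha\big(-d-\ln(1-d)\big),\tag{1.1}$$
and define, for $0<p\le\infty$,
$$\Psi_\alpha(p)=\sup_{0<d<1,\ d\le p}\psi(d),\qquad \psi(d)=\frac{\alpha d^2}{\alpha d+\xi(d)}.\tag{1.2}$$
Our main result is Theorem 4.5. Within the class of utilities defined in Section 2, the bounds $\underline p\le R\le\overline p$ exclude jumps in all markets exactly when $\underline p\ge\Psi_\alpha(\overline p)$. Hence risk aversion may vary by the factor $1+1/\sqrt\alpha$, and by no larger factor in general. Under ratcheting ($\alpha=1$), this factor is $2$. There are also no jumps if $R\ge1/4$. The threshold is exact over the family of all markets; for a single market, we obtain upper and lower bounds.

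The jumps are caused by bankruptcy. A higher dividend brings bankruptcy closer. This shortens the commitment created by the constraint, which makes a further increase cheaper. Only risk aversion holds this feedback in check.

When bankruptcy is forbidden, as in Dybvig (1995) and Arun (2012), the problem is concave. General utilities are then treated by Riedel (2009), Jeon and Park (2021), and Tanana (2021). Over a finite horizon, Guan, Gu, Zhang and Li (2025) prove that the wealth level at which the peak is raised is strictly increasing in the peak, with no lower bound on $R$. So the phenomenon studied here is absent from that model. Chen, Li, Yi and Yu (2022) extend ABY's model, with bankruptcy, to a finite horizon, but they retain power utility. We know of no earlier published example of a jump after time $0$ in ABY's model, nor of a condition that excludes one for non-power utility.

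Risk-neutral models without investment are studied by Albrecher, Azcue and Muler (2022, 2023) and by Guan, Fan and Xu (2023). The factor $1+1/\sqrt\alpha$ also occurs in the "square-root rule" of Albrecher, Azcue and Muler (2023). There, it describes a different quantity, namely, a limiting surplus threshold as the cap on the dividend rate grows.

We use duality with discretionary stopping, as in Karatzas and Wang (2000), and the change of scale of Dayanik and Karatzas (2003). Working with a first-order equation along a running maximum is in the spirit of Peskir (1998) and Avram and Goreac (2018). The threshold itself comes from two estimates, Lemmas 4.1 and 4.2.

The paper is organized as follows. Section 2 defines the problem. Section 3 constructs the unique optimal policy without assuming that it is continuous. Section 4 proves the threshold and gives the examples. Appendix A contains the verification argument.

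## 2 The problem setup and the threshold function

Let $B$ be a standard Brownian motion with its augmented filtration. Fix $\alpha\in(0,1]$ and constants $\mu,\sigma,\delta>0$. We call $(\mu,\sigma,\delta)$ a *market*. Under an investment policy $\pi$ and an (excess) dividend rate $c$, the surplus follows
$$\mathrm dX_t=(\mu\pi_t-c_t)\,\mathrm dt+\sigma\pi_t\,\mathrm dB_t,\qquad X_0=x>0.$$
Bankruptcy occurs at $\tau=\inf\{t:X_t\le0\}$. Given an initial peak $z>0$, let $z_t=\max\{z,\sup_{r\le t}c_r\}$. A policy is *admissible* if

1. $\pi\ge0$ is progressively measurable and locally square integrable;
2. $c\ge0$ is adapted and right-continuous with left limits; and
3. $c_t\ge\alpha z_t$ for $t<\tau$.

The value function is
$$V(x,z)=\sup_{(\pi,c)}\mathbb E\int_0^\tau \mathrm e^{-\delta t}u(c_t)\,\mathrm dt.$$

Set $\kappa=2\sigma^2/\mu^2$ and $\gamma=1+\kappa\delta$. Let $\mathcal U_\gamma$ be the class of $u\in C[0,\infty)\cap C^2(0,\infty)$ such that $u(0)=0$, $u'>0>u''$, and
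$$u(c)\le K(1+c^{1-p_0})\quad\text{for some }K>0\text{ and }p_0\in(1/\gamma,1).\tag{2.1}$$
Throughout, $u\in\mathcal U_\gamma$ and $R(c)=-cu''(c)/u'(c)$.

**Remark 2.1.** The power utility $u_p(c)=c^{1-p}/(1-p)$ lies in $\mathcal U_\gamma$ exactly when $1/\gamma<p<1$. This is ABY's range, and its lower end is the feasibility condition of Merton (1969). Unlike ABY, we use the right-continuous version of the peak and require only local square integrability of $\pi$. In particular, an adjustment at time $0$ does not count as a jump. ∎

Write $\ell(v)=-v-\ln(1-v)$ for $v<1$, so that (1.1) reads $\ell(-\xi)=\alpha\ell(d)$. Clearly, $\xi$ is continuous and increasing.

**Lemma 2.2.** *The ratio $\xi(d)/d$ is increasing and tends to $\sqrt\alpha$ as $d\downarrow0$. Consequently,*
$$\Psi_\alpha(p)\le\frac p{1+1/\sqrt\alpha},\qquad\lim_{p\downarrow0}\frac{\Psi_\alpha(p)}p=\frac1{1+1/\sqrt\alpha}.$$
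*Moreover, $\Psi_\alpha(\infty)\le1/4$.*

*Proof.* We have $\ell(v)=v^2\omega(v)$, in which $\omega(v)=\int_0^1t(1-tv)^{-1}\mathrm dt$ is increasing. Thus, $(\xi/d)^2=\alpha\,\omega(d)/\omega(-\xi)$ increases from $\alpha$. This gives all but the last assertion.

By convexity of $\ell$, the solution of (1.1) is at least $\alpha$ times the solution for $\alpha=1$. So it suffices to bound $\psi$ when $\alpha=1$. Put $w^2=d+\xi$ with $w>0$. Then $\psi=d^2/w^2$, which is below $1/4$ if $w\ge2$.

Equation (1.1) gives $d=1+t-t\coth t$ with $t=w^2/2$. Lambert's continued fraction gives $t\coth t\ge1+5t^2/(15+t^2)$. Hence $d<w/2$ whenever
$$F(w):=60-60w+10w^3+w^4-w^5>0.$$
The function $F$ is convex on $[0,2]$, with $F(1.6)=1.02784$ and $F'(1.6)=0.416$. Its tangent at $1.6$ is positive on $[0,2]$, and therefore so is $F$. ∎

Numerically, $\Psi_1(\infty)\approx0.241$ and $\Psi_{1/2}(\infty)\approx0.202$.

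## 3 Optimal dividend policy for a general utility function

Without homogeneity, ABY's reduction of dimension is unavailable. We also cannot impose their super-contact condition, because it presupposes continuous adjustment. Instead, we work with $s=y^{-\gamma}$, in which $y$ is the marginal value of surplus. Informally, at each new maximum of $s$, the company chooses a peak $q$ and a level $a<s$ at which it will go bankrupt.

### 3.1 Reducing the dual problem to a first-order equation

For $s,z>0$, define
$$\phi(s,z)=s^{-2}\max_{\alpha z\le c\le z}\{s^{1/\gamma}u(c)-c\},$$
and let $\hat c(s,z)$ be the maximizer. Then $\hat c$ is continuous, $\phi$ is $C^1$, and $s^2\phi$ is strictly increasing in $s$. Also, $\phi_z=-v/s^2$, in which
$$v(s,z)=\alpha\big(1-s^{1/\gamma}u'(\alpha z)\big)^+-\big(s^{1/\gamma}u'(z)-1\big)^+\tag{3.1}$$
is nonincreasing in $s$ and nondecreasing in $z$. Using $u(c)>cu'(c)$, we obtain
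$$\phi(s,z)<0\ \Longrightarrow\ v(s,z)>0\text{ and }\hat c(s,z)=\alpha z,\tag{3.2}$$
$$v(s,z)<0\ \Longrightarrow\ \hat c(s,z)=z\text{ and }\phi(s,\cdot)\text{ is strictly increasing on }(0,z].\tag{3.3}$$
Let $\overline W(s)=K_1(s^{1/\gamma}+s^{1/(p_0\gamma)})$. Both exponents lie in $(0,1)$. If $K_1$ is large, then (2.1) yields
$$-\frac{\alpha z}{s^2}\le\phi(s,z)\le-\overline W''(s)-\frac{\alpha z}{2s^2}.\tag{3.4}$$

Next, define
$$\Pi(a,s,q)=\int_a^s(r-a)\phi(r,q)\,\mathrm dr,\qquad h(s;a,q)=-\int_a^s(s-r)\phi(r,q)\,\mathrm dr,$$
so that $(s-a)h_s=h-\Pi$. For $s,w,z>0$, let
$$H(s,w,z)=\min_{0<a<s,\ q\ge z}\frac{w-\Pi(a,s,q)}{s-a}.\tag{3.5}$$
By (3.4),
$$\Pi(a,s,q)\le\overline W(s)-\overline W(a)-(s-a)\overline W'(s)-\tfrac12\alpha q\,\ell(1-a/s).\tag{3.6}$$
So the quotient in (3.5) tends to $\infty$ as $a\uparrow s$, $a\downarrow0$, or $q\to\infty$, locally uniformly in $(s,w,z)$. It follows that minimizers exist and stay locally in a compact set, that limits of minimizers are minimizers, and that $H$ is locally Lipschitz in $(s,w)$. Also,
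$$H(s,w_2,z)-H(s,w_1,z)\ge(w_2-w_1)/s\qquad\text{for }w_2\ge w_1.\tag{3.7}$$

At a minimizer $(a,q)$, the first-order condition in $a$ gives
$$w=h(s;a,q),\qquad H(s,w,z)=h_s(s;a,q).\tag{3.8}$$
Since $w>0$, we must have $\phi(a,q)<0$. The function $h(\cdot\,;a,q)$ is first strictly convex and then concave, so it is positive on $(a,s]$.

By (3.2), $v(a,q)>0$. Therefore,
$$t\mapsto\Pi_q(a,t,q)=-\int_a^t(r-a)\,v(r,q)\,r^{-2}\,\mathrm dr$$
is negative on an interval $(a,\hat b)$ and positive beyond it. Here, $\hat b=\hat b(a,q)$ is finite and $v(\hat b,q)<0$. The function $\Pi_q$ is $C^1$, so $\hat b$ is $C^1$ by the implicit function theorem. The first-order condition in $q$ is
$$s\le\hat b(a,q);\qquad\text{if }q>z,\text{ then }s=\hat b(a,q)\text{ and }v(s,q)<0.\tag{3.9}$$

**Proposition 3.1.** *For each $z>0$, there are a unique $a(z)>0$ and a unique $W(\cdot,z)\in C^1(0,\infty)$ such that $W=0$ on $(0,a(z)]$, $W=o(s)$ as $s\to\infty$, and*
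$$W>0,\qquad W_s=H(s,W,z)\qquad\text{on }(a(z),\infty).\tag{3.10}$$
*Call the minimizers in $H(s,W(s,z),z)$ the minimizers at $(s,z)$. Let $\zeta(s,z)$ be the largest $q$ among them, and set $\zeta(s,z)=z$ for $s\le a(z)$. Then the following hold.*

*(a) $W\le\overline W$, the function $W_s(\cdot,z)$ is locally Lipschitz, and*
$$W_{ss}(s,z)=-\phi(s,\zeta(s,z))\le-\phi(s,z)\qquad\text{for a.e. }s>a(z).$$
*Moreover, $\phi(a(z),z)<0$ and $a(z)^{1/\gamma}u(\alpha z)\le(1-1/\gamma)\alpha z$.*

*(b) $\zeta(\cdot,z)$ is nondecreasing, right-continuous, unbounded, and equal to $z$ near $a(z)$. If $s>a(z)$ and $z\le q\le\zeta(s,z)$, then $W(\cdot,q)=W(\cdot,z)$ and $\zeta(\cdot,q)=\zeta(\cdot,z)$ on $[s,\infty)$.*

*(c) If $(a,q)$ is a minimizer at $(s,z)$, then $a=a(q)$, $\zeta(\cdot,q)=q$ on $(0,s)$, and $W(\cdot,q)=h(\cdot\,;a(q),q)$ on $[a(q),s]$.*

*(d) $W$ is jointly continuous and nonincreasing in $z$. The function $a(z)$ is nondecreasing and locally Lipschitz, and $z^{-p\gamma}a(z)$ is nonincreasing if $p=1$ or if $R\le p$. For $u=u_p$, we have $a(z)=a(1)z^{p\gamma}$. If $\tilde u\in\mathcal U_\gamma$ and $k^{-1}u\le\tilde u\le ku$, then $k^{-\gamma}a\le\tilde a\le k^\gamma a$.*

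*Proof.* **Step 1: comparison.** Let $W_1$ and $W_2$ be positive on a half-line, with $W_1'\ge H(s,W_1,z)$, $W_2'\le H(s,W_2,z)$, and $W_1=o(s)$. By (3.7), $(W_1-W_2)/s$ is nondecreasing wherever it is positive. Hence $W_1\le W_2$. This proves uniqueness.

**Step 2: existence.** By (3.6), $\overline W'\le H(s,\overline W,z)$. Let
$$\phi_0(r)=r^{-2}\big(r^{1/\gamma}u(\alpha z)-\alpha z\big)\le\phi(r,z),$$
and define $a_0$ by $a_0^{1/\gamma}u(\alpha z)=(1-1/\gamma)\alpha z$. Then $\int_{a_0}^\infty\phi_0=0$. Consequently, $\underline W(s)=-\int_{a_0}^s(s-r)\phi_0(r)\,\mathrm dr$ is positive on $(a_0,\infty)$ and is $o(s)$. Testing (3.5) with $(a_0,z)$ gives $\underline W'\ge H(s,\underline W,z)$, so $\underline W\le\overline W$.

Solve the differential equation backward from the value $\underline W(j)$ at $s=j$. On $(a_0,j]$, these solutions lie between $\underline W$ and $\overline W$. As $j\to\infty$, they increase to a solution $W$. Extend it, as a positive solution, to a maximal interval $(a_*,\infty)$, in which $0\le a_*\le a_0$. By Step 1, $W\le\overline W$.

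**Step 3: monotonicity.** We suppress $z$. Let $(a,q)$ be a minimizer at $s$. The locally Lipschitz function
$$G(r)=W(r)-(r-a)W'(r)-\Pi(a,r,q)$$
is nonnegative near $s$ and vanishes at $s$. Its derivative is $-(r-a)(W''(r)+\phi(r,q))$. Thus, $W''(s)=-\phi(s,\zeta(s))$ wherever $W''$ exists, and
$$G'(r)=(r-a)\big(\phi(r,\zeta(r))-\phi(r,q)\big)\quad\text{a.e.}$$
By (3.3) and (3.9), we have $\phi(s,\zeta(s))\ge\phi(s,z)$. The same two facts exclude each of the following, because each would make $G$ negative near $s$:

- (i) $\zeta<q$ throughout some interval $(s,s+\varepsilon)$;
- (ii) $\zeta>q$ throughout some interval $(s-\varepsilon,s)$.

The function $\zeta$ is upper semicontinuous. Suppose $s_1<s_2$ and $\zeta(s_2)<\zeta(s_1)$. Then (i) holds, with $q=\zeta(s)$, at the last $s\in[s_1,s_2]$ such that $\zeta(s)\ge\zeta(s_1)$. This is impossible, so $\zeta$ is nondecreasing and hence right-continuous. Since (ii) is impossible, every minimizer at $s$ satisfies
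$$q\ge\zeta(s-).\tag{3.11}$$

**Step 4: the left endpoint.** Suppose that $\zeta=z$ on $(a_*,s)$ and that $(a,z)$ is a minimizer at $s$. By (3.8) and Step 3, $W=h(\cdot\,;a,z)$ on $(a_*,s]$. Because $h$ vanishes at $a$ and is positive on $(a,s]$, maximality gives $a_*=a$.

Such an $s$ exists. Indeed, (3.9) forces $\zeta(r)=z$ when $r^{1/\gamma}u'(z)\le1$, and $a_0^{1/\gamma}u'(z)<1$. Thus, $a(z):=a_*>0$, $\phi(a_*,z)<0$, and $W=W'=0$ at $a_*$. Extending $W$ by zero proves existence and (a).

**Step 5: changing the initial peak.** If $z\le q\le\zeta(s,z)$, then $W(\cdot,z)$ also solves (3.10) on $[s,\infty)$ with $q$ in place of $z$. Step 1 gives the identities in (b). If $(a,q)$ is a minimizer at $(s,z)$, it is therefore one at $(s,q)$. Now (3.11) and Step 4, applied with initial peak $q$, give (c).

**Step 6: scaling.** The function $H$ increases with $z$ and decreases when $u$ increases pointwise. By Step 1, $W$ moves in the opposite direction to $H$, and $a(z)$ moves in the same direction as $H$. A change of variables shows that the utility $\tilde u(c)=k\,u(\lambda c)/\lambda$ has
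$$\widetilde W(s,z)=W(k^\gamma s,\lambda z)/\lambda,\qquad\tilde a(z)=k^{-\gamma}a(\lambda z).$$
Take $\lambda>1$ and $k=\lambda^p$. Then $\tilde u\ge u$ if $p=1$, and also if $R\le p$, because $c^pu'(c)$ is then nondecreasing. If $u=u_p$, then $\tilde u=u$. These facts, together with the case $\lambda=1$, give the assertions about $a$ in (d). The choice $p=1$ also gives
$$\lambda W(\lambda^{-\gamma}s,z)\le W(s,\lambda z)\le W(s,z),$$
so $W$ is jointly continuous.

Finally, the function
$$b(q):=\hat b(a(q),q)$$
is locally Lipschitz. By (3.9) and (c), $s\le b(\zeta(s,z))$. Hence $\zeta(\cdot,z)$ is unbounded. ∎

### 3.2 Returning to the surplus to obtain $V$ and the optimal policy

Define
$$\mathcal X(s,z)=\frac\kappa{\gamma^2}\big(\gamma sW_s(s,z)-W(s,z)\big).$$
By Proposition 3.1(a) and (3.4), $W_{ss}$ is integrable at infinity. Since $W=o(s)$,
$$W_s(s,z)=\int_s^\infty\phi(r,\zeta(r,z))\,\mathrm dr\le\overline W'(s),\qquad s\ge a(z).\tag{3.12}$$
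Let $c=\hat c(s,\zeta(s,z))$. By (3.3) and (3.9), the integrand is at least $\phi(r,\zeta(s,z))\ge r^{-2}(r^{1/\gamma}u(c)-c)$, with equality at $r=s$. Thus, for a.e. $s>a(z)$,
$$\mathcal X_s=\frac\kappa{\gamma^2}\big((\gamma-1)W_s+\gamma sW_{ss}\big)\ge\frac{\kappa c}{\gamma^2s}\ge\frac{\kappa\alpha z}{\gamma^2s}.$$
So $\mathcal X(\cdot,z)$ is an increasing bijection from $[a(z),\infty)$ onto $[0,\infty)$.

**Theorem 3.2.** *Let $u\in\mathcal U_\gamma$ and $x,z>0$. Let $s_0$ solve $\mathcal X(s_0,z)=x$, and set $y=s_0^{-1/\gamma}$, $\theta=\mu/\sigma$, and*
$$Y_t=y\,\mathrm e^{(\delta-\theta^2/2)t-\theta B_t},\qquad S_t=Y_t^{-\gamma},\qquad\bar S_t=\max_{r\le t}S_r.$$
*Then $V(x,z)=xy+\kappa\gamma^{-2}yW(s_0,z)$. There is an optimal policy, and it is unique until bankruptcy, up to null sets. For $t<\tau^*$, it satisfies*
$$z_t^*=\zeta(\bar S_t,z),\qquad c_t^*=\hat c(S_t,z_t^*),\qquad X_t^*=\mathcal X(S_t,z_t^*),\qquad\max_{r\le t}X^*_r=\mathcal X(\bar S_t,z),$$
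*in which $\tau^*=\inf\{t:S_t\le a(\zeta(\bar S_t,z))\}$ is its time of bankruptcy.*

*Proof.* See Appendix A. ∎

Thus, the optimal peak remains a nondecreasing function of the running maximum of the surplus. The question is whether that function is continuous.

## 4 Continuity and jumps of the optimal dividend rate

### 4.1 Two estimates and a local criterion

Fix $z>0$, and abbreviate $a=a(z)$, $b=b(z)$, and $v(r)=v(r,z)$. Define
$$m=a^{1/\gamma}u'(z),\qquad n=a^{1/\gamma}u'(\alpha z),\qquad\eta=\gamma\Big(1-\frac{a^{1/\gamma}u(\alpha z)}{\alpha z}\Big),$$
$$\rho=1-\frac ab,\qquad\beta=-v(b)>0,\qquad d=\frac1\alpha\int_a^bv(r)\,\frac{a\,\mathrm dr}{r^2}.$$
Proposition 3.1(a) gives $1\le\eta<\gamma$ and $m\le n<1-1/\gamma$.

Consider
$$\Xi(s)=\int_a^s\frac{s-r}{s-a}\,\frac{v(r)}{r^2}\,\mathrm dr=\int_a^s\frac{v(r)}{r^2}\,\mathrm dr+\frac{\Pi_q(a,s,z)}{s-a}.$$
We have $\Xi(a+)=0$ and $\Xi'(s)=-\Pi_q(a,s,z)/(s-a)^2$. Hence
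$$\max_{s>a}\Xi(s)=\Xi(b)=\alpha d/a>0.\tag{4.1}$$
Since $v<\alpha$, it follows that $0<d<\rho<1$.

The first estimate removes the market from the problem.

**Lemma 4.1.** *We have $\xi(d)<\rho\beta$ and $\beta<\xi(1-n)$.*

*Proof.* Let $\Lambda(v)=\ell(v)$ for $v\le0$, and $\Lambda(v)=\alpha\ell(v/\alpha)$ for $0\le v<\alpha$. This function is strictly convex and $C^1$. Equation (1.1) says that $\Lambda(-\xi(t))=\Lambda(\alpha t)$ for $0<t<1$. From (3.1),
$$\frac{\mathrm d}{\mathrm dr}\Lambda(v(r))=-\frac{v(r)}{\gamma r}.$$
The equation defining $b$ is $\int_a^b(1-a/r)\,v(r)\,r^{-1}\mathrm dr=0$. Integrating it by parts gives
$$\Lambda(-\beta)=\int_a^b\Lambda(v(r))\,\frac{a\,\mathrm dr}{\rho r^2}.\tag{4.2}$$
The measure in (4.2) is a probability measure, under which $v$ has mean $\alpha d/\rho$. Jensen's inequality yields $\Lambda(\alpha d/\rho)<\Lambda(-\beta)$, that is, $\xi(d/\rho)<\beta$. By Lemma 2.2, $\xi(d)\le\rho\,\xi(d/\rho)<\rho\beta$.

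For $a<r<b$, strict convexity gives $\Lambda(v(r))<\max\{\Lambda(v(a)),\Lambda(-\beta)\}$. So (4.2) forces $\Lambda(-\beta)<\Lambda(v(a))$. Since $v(a)=\alpha(1-n)$, this is the second inequality. ∎

The second estimate limits how quickly a higher peak raises the bankruptcy level.

**Lemma 4.2.** *Wherever $a(\cdot)$ is differentiable,*
$$\mathcal E(z):=\frac{z\,a'(z)}{\gamma\,a(z)}\le\frac d\eta\le d.$$

*Proof.* For $q>z$, let $s_q=\min\{s:\zeta(s,z)\ge q\}$. As $q\downarrow z$, $s_q$ decreases to some $s^*>a$. We have $\zeta(\cdot,z)=z$ below $s^*$, and $z\le\zeta(\cdot,z)<q$ on $[s^*,s_q)$. By Proposition 3.1(a) and (b),
$$h(s_q;a(q),q)\ge W(s_q,q)=W(s_q,z)=h(s_q;a(z),z)+o(q-z).$$
Subtract $h(s_q;a(z),z)$, divide by $q-z$, and use that $h$ is $C^1$. This gives $h_a\,a'(z)+h_q\ge0$ at $(s^*;a,z)$, that is,
$$-\phi(a,z)\,a'(z)\le\Xi(s^*).$$
By (3.2), $-\phi(a,z)=\alpha z\eta/(\gamma a^2)$. Now apply (4.1). ∎

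We also need the second derivatives of $\Pi$ at $(a,b,z)$. By (3.1), $zv_z=-\gamma r\,v'(r)R(\alpha z)$ where $v>0$. The same identity holds with $R(z)$ where $v<0$. Moreover, $\int_a^b(1-a/r)(-v'(r))\,\mathrm dr=\alpha d+\rho\beta$. Therefore,
$$\Pi_{aa}=-\frac{\alpha z\eta}{\gamma a^2},\qquad\Pi_{aq}=\frac{\alpha d}a,\qquad\Pi_{qq}=-\frac\gamma z(\alpha d+\rho\beta)\bar R,\qquad\Pi_{sq}>0,\tag{4.3}$$
in which $\bar R$ is a convex combination of $R(z)$ and $R(\alpha z)$. Define
$$T(z)=\frac{\alpha d^2}{\eta\,(\alpha d+\rho\beta)}.$$

We say that a level $q>0$ is *skipped* if both of the following hold for every initial peak $z<q$.

- The optimal peak never equals $q$.
- There is an $x^*>0$ such that, from every initial surplus $x<x^*$, the optimal surplus reaches $x^*$ before bankruptcy with positive probability, and $c^*_{t-}<q<c^*_t$ at the first such time $t$.

**Proposition 4.3.** *If $\max\{R(q),R(\alpha q)\}<T(q)$, then $q$ is skipped.*

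*Proof.* Let $z<q$, and suppose that $(a,q)$ is a minimizer at some $(s,z)$. Then $a=a(q)$ and $s=b(q)$. With $s$ and the number $H$ held fixed, $\Pi+(s-a)H$ has an interior maximum at $(a,q)$. Hence $\Pi_{aa}\Pi_{qq}\ge\Pi_{aq}^2$. By (4.3), this means $\bar R\ge T(q)$, a contradiction.

Thus, $q$ is neither a value nor a left limit of $\zeta(\cdot,z)$. By Proposition 3.1(b), there is an $s^*>a(z)$ with $\zeta(s^*-,z)<q<\zeta(s^*,z)$. Let $x^*=\mathcal X(s^*,z)$, and take $x<x^*$, so that $s_0<s^*$.

On $[s_0,s^*]$, the ratio $a(\zeta(s,z))/s$ is upper semicontinuous and less than $1$. It is therefore at most some $\lambda<1$. Since $\ln S$ is a Brownian motion with drift, $S$ reaches $s^*$ before $S/\bar S$ falls to $\lambda$ with positive probability. On that event, the hitting time $t$ precedes $\tau^*$. By (3.3) and (3.9),
$$c^*_{t-}\le\zeta(s^*-,z)<q<\zeta(s^*,z)=c^*_t.\qquad∎$$

### 4.2 The sharp threshold

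We first construct jumps in an arbitrary market. For $1/\gamma<p<1$, set
$$p_\gamma=p+\frac{1-p}{p\gamma}<1,\qquad\Theta_\gamma(p)=\frac{\alpha p^2}{\alpha p+\xi(p_\gamma)}<p.$$

**Theorem 4.4.** *Fix a market, $\alpha\in(0,1]$, and $p\in(1/\gamma,1)$. Let $0<\underline p\le\Theta_\gamma(p)$ and $\varepsilon>0$. There is a $u\in\mathcal U_\gamma\cap C^\infty(0,\infty)$, with*
$$\underline p\le R\le p\qquad\text{and}\qquad1\le u'/u_p'\le1+\varepsilon,$$
*for which the level $1$ is skipped.*

*Proof.* We have $v(at)=\alpha(1-nt^{1/\gamma})^+-(mt^{1/\gamma}-1)^+$. So $b/a$, $\beta$, $d$, and $T$ are continuous functions of $(m,n,\eta)$ alone.

Consider $u_p$ first. By Proposition 3.1(d), $\mathcal E=p$, and $(m,n,\eta)$ does not depend on $z$. Thus, $T$ is a constant $T_p$. Lemma 4.2 gives $d/\eta\ge p$, hence $d\ge p$ and $\eta<1/p$. Since $n=(1-p)(1-\eta/\gamma)$, we get $1-n<p_\gamma$. By Lemma 4.1,
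$$T_p=\frac d\eta\cdot\frac{\alpha d}{\alpha d+\rho\beta}>\frac{\alpha p^2}{\alpha p+\beta}>\Theta_\gamma(p).\tag{4.4}$$

Next, suppose that $k^{-1}\le u'/u_p'\le k$. Then $u/u_p$ obeys the same bounds. By Proposition 3.1(d), each of $m$, $n$, and $1-\eta/\gamma$ is within a factor $k^2$ of its value for $u_p$. Hence
$$\sup_{z>0}|T(z)-T_p|\to0\quad\text{as }k\downarrow1,\text{ uniformly over such }u.\tag{4.5}$$

Choose a smooth function $R$ with values in $[\underline p,p]$, such that $R(\alpha)=R(1)=\underline p$ and $R=p$ outside short intervals around $\alpha$ and $1$. Define $u$ by $u(0)=0$ and
$$u'(c)=c^{-p}\exp\int_0^c\frac{p-R(t)}t\,\mathrm dt.$$
Its relative risk aversion is $R$. If the intervals are short enough, then $1\le u'/u_p'\le1+\varepsilon$, and (4.4) and (4.5) give $T(1)>\underline p$. Apply Proposition 4.3. ∎

**Theorem 4.5.** *Let $\alpha\in(0,1]$, $0<\underline p<\infty$, and $\underline p\le\overline p\le\infty$. The following are equivalent.*

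*(i) For every market, every $u\in\mathcal U_\gamma$ with $\underline p\le R\le\overline p$, and all $x,z>0$, the optimal dividend rate and its peak are almost surely continuous on $[0,\tau^*)$.*

*(ii) $\underline p\ge\Psi_\alpha(\overline p)$.*

*Proof.* Assume (ii). Differentiate $\Pi_q(a(z),b(z),z)=0$ and use (4.3). For a.e. $z$,
$$\Pi_{sq}\,b'(z)=\frac\gamma z(\alpha d+\rho\beta)\Big(\bar R-\frac{\alpha d}{\alpha d+\rho\beta}\,\mathcal E\Big).\tag{4.6}$$
Let $d_1=\min\{d,\overline p\}$. Lemma 4.2 and Proposition 3.1(d) give $\mathcal E\le d_1$. By Lemma 4.1 and then Lemma 2.2,
$$\frac{\alpha d}{\alpha d+\rho\beta}\,\mathcal E<\frac{\alpha d}{\alpha d+\xi(d)}\,d_1\le\psi(d_1)\le\Psi_\alpha(\overline p)\le\underline p\le\bar R.$$
Thus, $b'>0$ a.e. Since $b$ is locally Lipschitz, it is strictly increasing.

Suppose that $\zeta(\cdot,z)$ jumps at $s$ from $q_1$ to $q_2>q_1$. Both levels belong to minimizers at $(s,z)$. So (3.9) and Proposition 3.1(c) give $b(q_2)=s\le b(q_1)$, a contradiction. Hence $\zeta(\cdot,z)$ is continuous, and Theorem 3.2 gives (i).

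Now assume that (ii) fails. Choose $p<1$ with $p\le\overline p$ and $\psi(p)>\underline p$. As $\gamma\to\infty$, we have $\Theta_\gamma(p)\to\psi(p)$. Thus, Theorem 4.4 contradicts (i) in every market with sufficiently large $\gamma$. ∎

**Corollary 4.6.** *Let $u\in\mathcal U_\gamma$. The optimal dividend rate is continuous on $[0,\tau^*)$ if*
$$\sup R\le\Big(1+\frac1{\sqrt\alpha}\Big)\inf R,$$
*or if $\inf R\ge\Psi_\alpha(\infty)$. In particular, it is continuous if $R\ge1/4$. Neither $1+1/\sqrt\alpha$ nor $\Psi_\alpha(\infty)$ can be replaced by a better constant that is valid in all markets.*

*Proof.* Combine Theorem 4.5 with Lemma 2.2. For the sharpness of the first constant, let $C>1+1/\sqrt\alpha$. Then $\overline p/C<\Psi_\alpha(\overline p)$ for all small $\overline p$. ∎

**Remark 4.7.** For a fixed market and $\overline p=p\in(1/\gamma,1)$, the critical value of $\underline p$ lies between $\Theta_\gamma(p)$ and $\Psi_\alpha(p)$. We do not determine it exactly, but the gap can be small. By (4.4), the lower bound improves to $\alpha p^2/(\alpha p+\beta)$, and $\beta=1/y^*-1$ in ABY's notation. Their numerical example has $\mu=0.08$, $\sigma=\delta=0.2$, $\alpha=0.5$, and $p=0.8$. The boundary $w^*=11.2992$ that they report corresponds to $\beta\approx1.234$. Numerically, the critical value in that market lies between $0.195$ and $0.202$. ∎

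### 4.3 Further examples

Theorem 4.4 produces one gap in the range of the peak. An equally small perturbation of marginal utility can remove nearly all levels.

**Corollary 4.8.** *Fix a market, $\alpha\in(0,1]$, $p\in(1/\gamma,1)$, and $\varepsilon\in(0,1)$. There is a $u\in\mathcal U_\gamma\cap C^\infty(0,\infty)$ with $|u'/u_p'-1|\le\varepsilon$ such that, in every interval $[q,2q]$, all levels are skipped outside a set of $\mathrm dc/c$-measure at most $\varepsilon$.*

*Proof.* Let $\chi$ be smooth, positive, and $1$-periodic, with mean $p$, and equal to $\Theta_\gamma(p)$ except on a fraction $\varepsilon$ of each period. Take $j$ large with $j\ln\alpha\in\mathbb Z$. Set $R(c)=\chi(j\ln c)$ and $u'(c)=\exp\big(-\int_1^cR(t)\,\mathrm dt/t\big)$. Then $R(\alpha c)=R(c)$, and $u'/u_p'=\mathrm e^{O(1/j)}$ uniformly. By (4.4), (4.5), and Proposition 4.3, every level at which $R=\Theta_\gamma(p)$ is skipped once $j$ is large. The remaining levels in $[q,2q]$ have measure at most $\varepsilon(\ln2+2/j)$. ∎

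Jumps also occur for standard utility functions, and their relative size can be arbitrarily large.

**Corollary 4.9.** *Fix a market and $\alpha\in(0,1]$. Suppose that $u\in\mathcal U_\gamma$ and $R(c)\ln(1/c)\to0$ as $c\downarrow0$. Then there is a $c_{\min}>0$ such that every level in $(0,c_{\min}]$ is skipped. This applies to $u(c)=1-\mathrm e^{-c}$, to $u(c)=\ln(1+c)$, and to $u(c)=u_p(c+\varepsilon)-u_p(\varepsilon)$ for all $\varepsilon>0$ and $1/\gamma<p<1$.*

*Proof.* Since $n<1-1/\gamma$, we have $v\ge\alpha k$ on $[a,2a]$, in which $k=1-(1-1/\gamma)2^{1/\gamma}>0$. By (4.1),
$$d\ge a\,\Xi(2a)/\alpha\ge k(1-\ln2)\qquad\text{for every }z.$$
For $z\le1$, Proposition 3.1(d) with $p=1$ gives $n\ge a(1)^{1/\gamma}u'(1)\,z$. By Lemma 4.1 and (1.1), $\beta<\xi(1-n)=O(\ln(1/z))$ as $z\downarrow0$. Since $\eta<\gamma$, it follows that $\liminf_{z\downarrow0}T(z)\ln(1/z)>0$. Apply Proposition 4.3. In the three examples, $R(c)=O(c)$. ∎

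Thus, however small its initial peak, such a company makes its first increase directly to a level above $c_{\min}$. It behaves as though there were a minimum size for initiating a dividend.

## Appendix A. Proof of Theorem 3.2

With $s=y^{-\gamma}$, define
$$J(y,z)=\frac\kappa{\gamma^2}\,yW(s,z),\qquad f(y,z)=ys^2\phi(s,z)=\max_{\alpha z\le c\le z}\{u(c)-yc\}.$$
Let $\mathcal L=\kappa^{-1}y^2\partial_{yy}+\delta y\partial_y-\delta$ be the discounted generator of $Y$. Direct differentiation gives
$$J_y=-\mathcal X,\qquad\mathcal LJ=ys^2W_{ss},\qquad f_y=-\hat c.$$
By Proposition 3.1(a), $\mathcal LJ+f=-g$ for a.e. $y$, in which
$$g(s,z)=\begin{cases}ys^2\big(\phi(s,\zeta(s,z))-\phi(s,z)\big)\ge0,&s>a(z),\\-ys^2\phi(s,z)>0,&s\le a(z).\end{cases}$$
Let $\Gamma_t=1+Y_t^{1-1/p_0}$. Because $p_0\gamma>1$, the expectation $\mathbb E[\mathrm e^{-\delta t}\Gamma_t]$ decays exponentially. From now on, $y=s_0^{-1/\gamma}$.

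### A.1 Showing that $V(x,z)\le xy+J(y,z)$

Fix an admissible policy. The process
$$N_t=\mathrm e^{-\delta t}Y_tX_t+\int_0^t\mathrm e^{-\delta r}Y_rc_r\,\mathrm dr,$$
stopped at $\tau$, is a nonnegative local martingale. Hence
$$\mathbb E\int_0^\tau\mathrm e^{-\delta t}Y_tc_t\,\mathrm dt\le xy.\tag{A.1}$$
By (3.4) and the drawdown constraint, $-Y_tc_t\le f(Y_t,q)\le K\Gamma_t$ for $q\le z_t$ and $t<\tau$. These bounds justify dominated convergence below.

Round the peak down by setting $z^j_t=z+2^{-j}\lfloor2^j(z_t-z)\rfloor$, with $z^j_{0-}=z$. Between the jumps of $z^j$, Itô's formula applies to $\mathrm e^{-\delta t}J(Y_t,z^j_t)$, because $J_y$ is locally Lipschitz in $y$. Localization and Fatou's lemma give
$$\mathbb E\int_0^\tau\mathrm e^{-\delta t}f(Y_t,z^j_t)\,\mathrm dt+\mathbb E\Delta_j\le J(y,z),$$
in which $\Delta_j$ is the following sum of three nonnegative terms:
$$\Delta_j=\int_0^\tau\mathrm e^{-\delta t}g(S_t,z^j_t)\,\mathrm dt+\sum_{0\le t<\tau}\mathrm e^{-\delta t}\big[J(Y_t,z^j_{t-})-J(Y_t,z^j_t)\big]+\mathbf 1_{\{\tau<\infty\}}\mathrm e^{-\delta\tau}J(Y_\tau,z^j_{\tau-}).$$
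Now use $u(c_t)\le f(Y_t,z_t)+Y_tc_t$ and (A.1), and let $j\to\infty$. We obtain
$$\mathbb E\int_0^\tau\mathrm e^{-\delta t}u(c_t)\,\mathrm dt\le xy+J(y,z)-\limsup_j\mathbb E\Delta_j.\tag{A.2}$$

### A.2 Showing that the bound is attained

Define $z^*$, $c^*$, $X^*$, and $\tau^*$ by the formulas in the theorem, and set both controls to zero from $\tau^*$ on. We have $\alpha z^*_t\le c^*_t\le z^*_t$ for $t<\tau^*$. If $z_t^*>z$ and $S_t=\bar S_t$, then $c^*_t=z^*_t$ by (3.3) and (3.9). So $z^*$ is the peak of $c^*$.

By Proposition 3.1(c), $a(z^*_t)<\bar S_t$. Hence, if $\tau^*$ is finite, $z^*$ is constant near $\tau^*$ and $S_{\tau^*}=a(z^*_{\tau^*})$. Thus, $X^*$ is positive before $\tau^*$ and vanishes at $\tau^*$. By Proposition 3.1(b),
$$X_t^*\le\mathcal X(\bar S_t,z^*_t)=\mathcal X(\bar S_t,z),$$
with equality when $S_t=\bar S_t$. This identifies the running maximum of $X^*$.

For $t\le\tau^*$, Proposition 3.1(b) and (c) give
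$$W_s(S_t,z^*_t)=W_s(\bar S_t,z)+\int_{S_t}^{\bar S_t}\phi(r,z^*_t)\,\mathrm dr,$$
$$(sW_s-W)(S_t,z^*_t)=(sW_s-W)(\bar S_t,z)+\int_{S_t}^{\bar S_t}r\,\phi(r,z^*_t)\,\mathrm dr.$$
The integrals are $C^2$ in $S_t$ and $C^1$ in $(\bar S_t,z^*_t)$, so Itô's formula applies to them. By Proposition 3.1(a), their $\mathrm d\bar S$ terms cancel the differentials of the first terms on the right. Their $\mathrm dz^*$ terms, including jumps, vanish, because $z^*$ moves only when $S=\bar S$.

It follows that $J(Y_t,z^*_t)$ and $X^*_t=-J_y(Y_t,z^*_t)$ are continuous, and that they have the differentials they would have with $z^*$ frozen. For a frozen peak, Proposition 3.1(c) shows that $J$ agrees on the relevant interval with a $C^3$ solution of $\mathcal LJ+f=0$. The derivatives below refer to that solution. Differentiating the equation gives
$$\tfrac12\theta^2Y^2J_{yyy}+(\theta^2+\delta)YJ_{yy}=c^*.$$
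Therefore,
$$\mathrm dX^*_t=(\mu\pi^*_t-c^*_t)\,\mathrm dt+\sigma\pi^*_t\,\mathrm dB_t,\qquad\pi^*_t=\frac\mu{\sigma^2}Y_tJ_{yy}(Y_t,z^*_t).$$
The process $\pi^*$ has locally bounded paths, and it is nonnegative because $\mathcal X$ increases in $s$. So the policy is admissible.

Let
$$U_t=J(Y_t,z^*_t)+Y_tX^*_t=\frac\kappa\gamma\,Y_tS_tW_s(S_t,z^*_t).$$
Then $\mathrm e^{-\delta t}U_t+\int_0^t\mathrm e^{-\delta r}u(c^*_r)\,\mathrm dr$ is a local martingale up to $\tau^*$, and $U$ vanishes at $\tau^*$. By (3.12), $0\le U_t\le K\Gamma_t$. The supremum of $\Gamma$ over a bounded time interval is integrable, so localization gives
$$xy+J(y,z)=U_0=\mathbb E\int_0^{\tau^*\wedge t}\mathrm e^{-\delta r}u(c^*_r)\,\mathrm dr+\mathbb E\big[\mathrm e^{-\delta t}U_t\mathbf 1_{\{\tau^*>t\}}\big].$$
The last term tends to $0$ as $t\to\infty$. Hence the policy is optimal.

### A.3 Showing that the optimal policy is unique

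Let $(\pi,c)$ be optimal. Then (A.1) is an equality, and $c_t=\hat c(S_t,z_t)$ for a.e. $t<\tau$. By (A.2), $\Delta_j\to0$ almost surely along a subsequence.

**The peak is at least $z^*$.** Suppose that $z_t<\zeta(S_t,z)$. By Proposition 3.1(b) and (3.3),
$$g(S_t,z^j_t)\ge Y_tS_t^2\big(\phi(S_t,\zeta(S_t,z))-\phi(S_t,z_t)\big)>0\qquad\text{for all }j.$$
So $z_t\ge\zeta(S_t,z)$ for a.e. $t<\tau$. By monotonicity, $z_t\ge\zeta(\bar S_t-,z)$ for $0<t<\tau$. For fixed $t>0$, the law of $\bar S_t$ has no atoms, while $\zeta(\cdot,z)$ has at most countably many jumps. Thus, $z_t\ge z^*_t$ for rational $t\in(0,\tau)$. By right-continuity, this holds for all $t<\tau$.

**The time of bankruptcy.** If $S_t<a(z_t)$, then $g(S_t,z^j_t)\to-f(Y_t,z_t)>0$. By Fatou's lemma, $S_t\ge a(z_t)$ for a.e. $t<\tau$. Immediately after the stopping time $\inf\{t:S_t\le a(z_t)\}$, the process $S$ falls below its value at that time, while $a(z_t)$ cannot decrease. So this stopping time is at least $\tau$. Using also the third term of $\Delta_j$, we conclude that
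$$S_t>a(z_t)\ \text{ for all }t<\tau,\qquad S_\tau\le a(z_{\tau-})\ \text{ if }\tau<\infty.\tag{A.3}$$

**The peak is at most $z^*$.** Suppose that $z_t>z^*_t$ for some $t<\tau$. Choose $s_2>\bar S_t$ with $q:=\zeta(s_2,z)<z_t$. Let $t_1=\inf\{r:z_r>q\}\le t$ and $s_1=S_{t_1}$. By (A.3) and (3.9),
$$a(q)<s_1<s_2\le b(q).$$
Hence $\Pi_q(a(q),s_1,q)<0$. By Proposition 3.1(c), the only minimizer at $(s_1,q)$ is $(a(q),q)$.

Take $\varepsilon$ small, $|s-s_1|\le2\varepsilon$, and $q\le q_1<q_2\le q+\varepsilon$. Because $W$ is continuous, every minimizer at $(s,q_2)$ lies near $(a(q),q)$, where $\Pi_q$ is bounded above by a negative constant. Lowering its second coordinate to $q_1$ shows that
$$H(s,W(s,q_2),q_1)\le W_s(s,q_2)-k_1(q_2-q_1),$$
for some $k_1>0$. Thus, $D=W(\cdot,q_1)-W(\cdot,q_2)\ge0$ satisfies $D'\le LD-k_1(q_2-q_1)$, in which $L$ is a local Lipschitz constant of $H$. Integrating backward from $s_1+2\varepsilon$ yields
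$$D(s)\ge k_2(q_2-q_1)\qquad\text{for }|s-s_1|\le\varepsilon,$$
with $k_2>0$ independent of $q_1$ and $q_2$.

Choose $t_2\in(t_1,\tau)$ such that $|S-s_1|\le\varepsilon$ on $[t_1,t_2]$. On this interval, the peak moves from $z_{t_1-}\le q$ to $z_{t_2}>q$. So the second term of $\Delta_j$ stays bounded away from $0$ as $j\to\infty$, a contradiction.

We have shown that $z_t=z^*_t$ for $t<\tau$. By (A.3), $\tau=\tau^*$, and by right-continuity, $c=c^*$ before $\tau$. Finally, equality in (A.1) forces
$$N_{t\wedge\tau}=\mathbb E\Big[\int_0^\tau\mathrm e^{-\delta r}Y_rc_r\,\mathrm dr\,\Big|\,\mathcal F_t\Big].$$
This determines $X$, and hence $\pi$. ∎
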